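# Collective Certificates for Localized Randomized Smoothing with Optimal Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A segmentation or node classification model makes many predictions from one input, and a collective certificate bounds how many of them survive a single perturbation. Localized randomized smoothing obtains such a bound from a mixed-integer linear program (MILP). In practice, this program is replaced by a linear relaxation with no approximation guarantee. We give a stronger formulation in the same variables and with the same integer optimum. For continuous data, its relaxation certifies at least as many predictions at adversarial budget $B$ as the MILP does at budget $(\ln\kappa+10)B$, where $\kappa$ measures the spread of the per-prediction certificates. The earlier relaxation can lose a factor arbitrarily close to $\kappa$. Under the Small-Set Expansion Hypothesis, achieving the factor $\ln\kappa$ is NP-hard, so our factor is optimal up to the additive constant. For binary data, we improve the value of the MILP itself without adding integer variables. On some instances this raises the certified fraction of predictions from $o(1)$ to $1-o(1)$.

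## 1 Introduction

An adversary who attacks a multi-output classifier has to use the same perturbation against every output. If the outputs rely on different parts of the input, the adversary may be able to change any one prediction but only a few at a time. Collective robustness certificates turn this observation into a guarantee.

Schuchardt et al. (2023) made such certificates available for models whose outputs all depend on the whole input. Their *localized randomized smoothing* gives each output its own anisotropic noise. Their main result (their Theorem 4.2) bounds the number of simultaneously robust predictions by a MILP over the ways of distributing the adversarial budget.

This result leaves two gaps. First, the MILP is NP-hard, and the results reported in that paper use a linear relaxation. We show that this relaxation can certify almost nothing where the MILP certifies almost everything. Second, the MILP requires every per-prediction certificate to be a single linear inequality. This costs nothing for Gaussian noise, but for discrete noise it can again cost almost all predictions.

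We address the first gap with *shifted base certificates*. Each output is affected to some degree by every allocation of the budget. The existing relaxation counts this effect as a partially successful attack, and these fractions add up over the outputs. Subtracting the effect, at every possible level, gives additional valid inequalities. We prove that they bring the relaxation within a logarithmic factor of the MILP. We address the second gap by encoding exact Neyman–Pearson certificates in the program.

We make three contributions:

- A formulation of the collective certificate whose relaxation is never weaker than the existing one. For continuous data, its worst-case loss in budget is at most $\ln\kappa+10$, compared to at least $\kappa$ before (Theorem 4.1, Proposition 4.2).
- A conditional hardness result that matches this loss up to the additive constant (Theorem 4.3).
- A collective certificate for binary data that is optimal up to any chosen tolerance, and a proof that linear base certificates cannot approach it (Theorems 5.1 and 5.2).

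## 2 Background and Related Work

**Randomized smoothing.** A smoothed classifier returns the majority vote of a base classifier under input noise (Lécuyer et al., 2019; Cohen et al., 2019). Suppose the noise is Gaussian with independent coordinates of variance $\sigma_d^2$, and the predicted label has probability at least $q>1/2$ at $x$. Then the prediction is the same at every $x'$ with $\sum_d (x'_d-x_d)^2/\sigma_d^2<\Phi^{-1}(q)^2$ (Fischer et al., 2020; Eiras et al., 2022).

**Certificates for multi-output classifiers.** Fischer et al. (2021) and Anani et al. (2024) certify pixels one at a time. Schuchardt et al. (2021) introduced budget allocation for models with small receptive fields, and Schuchardt et al. (2023), the closest work to ours, extended it to arbitrary models. Integer programs also underlie collective certificates for poisoning (Chen et al., 2022; Sabanayagam et al., 2025) and node injection (Lai et al., 2024). We know of no earlier analysis of how much an efficient certificate for localized smoothing has to lose.

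**Covering with violations.** The adversary's problem is a covering linear program in which some constraints may be violated. Such problems are strongly NP-hard (Qiu et al., 2014). The guarantees we are aware of either lose a factor linear in the number of violated constraints (Ahmed & Xie, 2018) or relax both that number and the budget (Xie & Ahmed, 2020). Our guarantee is logarithmic and relaxes only the budget. Our inequalities are of the disjunctive type (Balas, 1979), and related formulations are used for chance constraints (Ahmed et al., 2017). Our contribution is their analysis.

**Proof techniques.** Our rounding uses pipage rounding (Ageev & Sviridenko, 2004) and a distribution with tail $1/x$, as in priority sampling (Duffield et al., 2007). Our reduction superimposes many scales, as Demaine et al. (2008) do for unique coverage. It builds constraints from several neighbors of a vertex, in the spirit of Louis et al. (2013).

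**Certificates for discrete and heterogeneous noise.** Lee et al. (2019), Bojchevski et al. (2020) and Delattre et al. (2026) derive Neyman–Pearson certificates for single predictions. Saxena et al. (2026) compose heterogeneous mechanisms through privacy accounting. The grid of likelihood ratios in Section 5 is a standard accounting tool (Meiser & Mohammadi, 2018). We use it inside a program in which the perturbation is a variable shared by all outputs.

## 3 Preliminaries

### 3.1 Collective Threat Model

Let $f:\mathbb X^{D_\mathrm{in}}\to\mathbb Y^{D_\mathrm{out}}$ be a locally smoothed model. Its output $f_n$ is the majority vote of a possibly randomized base classifier $g_n$ under a smoothing distribution specific to $n$. Fix an input $x$, the predictions $y=f(x)$ and a set $\mathbb T$ of targeted outputs. We want a lower bound on

$$
\mathrm{Rob}(B)=\min\Big\{\sum_{n\in\mathbb T}\mathrm I[f_n(x')=y_n]\ :\ \sum_d|x'_d-x_d|^p\le B\Big\}.
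$$

A tied vote counts as a successful attack. Until Section 5 we take $\mathbb X=\mathbb R$ and $p>0$, so that the budget $B>0$ corresponds to the $\ell_p$ radius $\epsilon=B^{1/p}$.

### 3.2 The Existing Collective Certificate

**Definition 3.1 (Linear base certificate).** A pair $w^{(n)}\in\mathbb R_+^{D_\mathrm{in}}$, $\eta^{(n)}>0$ is a linear base certificate for $y_n$ if $\sum_d w_d^{(n)}|x'_d-x_d|^p<\eta^{(n)}$ implies $f_n(x')=y_n$.

Outputs without such a certificate contribute nothing and are removed from $\mathbb T$. Gaussian smoothing gives $w_d^{(n)}=1/(\sigma_d^{(n)})^2$ and $\eta^{(n)}=\Phi^{-1}(q_n)^2$, where $q_n>1/2$ is a lower bound on the probability of $y_n$. A zero weight means that the coordinate is discarded.

We call $b\in\mathbb R_+^{D_\mathrm{in}}$ an *allocation*, and say that it *breaks* output $n$ if $b^Tw^{(n)}\ge\eta^{(n)}$. By taking $b_d=|x'_d-x_d|^p$, Schuchardt et al. (2023, Theorem 4.2) show that $\mathrm{Rob}(B)\ge\mathrm{MILP}(B)$, where

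$$
\mathrm{MILP}(B)=\min_{b\ge0,\ t\in\{0,1\}^{\mathbb T}}\sum_{n\in\mathbb T}t_n
\quad\text{s.t.}\quad \forall n:\ b^Tw^{(n)}\ge(1-t_n)\eta^{(n)},\quad \sum_d b_d\le B. \tag{1}
$$

Their efficient certificate relaxes $t$ to $[0,1]^{\mathbb T}$ and fixes $t_n=1$ whenever $B\max_d w_d^{(n)}<\eta^{(n)}$. We write $\mathrm{LP}_0(B)$ for its value.

For Gaussian noise, no certificate that uses only the $q_n$ can exceed Eq. 1. This follows by applying the worst-case construction of Cohen et al. (2019) to all outputs at once (proof in Appendix A).

**Proposition 3.2.** Fix Gaussian smoothing distributions, probabilities $q_n\in(1/2,1)$ and a budget $B$, with $p=2$. Some base classifier with these probabilities has $\mathrm{Rob}(B)=\mathrm{MILP}(B)$.

What remains open in this setting is how closely Eq. 1 can be approached efficiently.

**Definition 3.3 (Loss).** A certificate $\Gamma$ has loss $\beta\ge1$ on a class of instances if $\mathrm{MILP}(\beta B)\le\Gamma(B)\le\mathrm{MILP}(B)$ for every instance in the class and every $B$.

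A certificate with loss $\beta$ thus gives up at most a factor $\beta^{1/p}$ in radius, for every number of certified predictions.

## 4 Shifted Base Certificates

Fix a level $\lambda\ge0$ and split each weight into $\min(w_d,\lambda)$ and $(w_d-\lambda)_+$. The first parts contribute at most $\lambda B$ to $b^Tw$, however the budget is allocated. An allocation of total at most $B$ that breaks output $n$ must therefore satisfy

$$
\sum_d b_d\,(w_d^{(n)}-\lambda)_+\ \ge\ \eta^{(n)}-\lambda B. \tag{2}
$$

We call Eq. 2 the base certificate *shifted* by $\lambda$. It suffices to use the levels in $\mathbb W^{(n)}=\{0,w_1^{(n)},\dots,w_{D_\mathrm{in}}^{(n)}\}$.

Our guarantees depend on two parameters of the instance.

- The *spread* $\kappa\ge1$ is the smallest number such that, for each $d$, the nonzero values among $w_d^{(n)}/\eta^{(n)}$, $n\in\mathbb T$, lie within a factor $\kappa$ of one another.
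- The *anisotropy* $\alpha\in[1,\infty]$ is the smallest number with $\max_d w_d^{(n)}\le\alpha\min_d w_d^{(n)}$ for all $n$, or $\infty$ if there is none. For Gaussian noise, $\alpha\le\sigma_{\max}^2/\sigma_{\min}^2$.

### 4.1 Computing the Collective Certificate

Imposing all shifted certificates gives our main result (proof in Appendix B).

**Theorem 4.1.** Given linear base certificates, let $\mathrm{LP}(B)$ be the optimal value of

$$
\begin{aligned}
&\min_{b\ge0,\ t\in[0,1]^{\mathbb T}}\ \sum_{n\in\mathbb T}t_n\qquad\text{s.t.}\qquad \sum_d b_d\le B,\\
&\forall n\in\mathbb T,\ \lambda\in\mathbb W^{(n)}:\quad \sum_d b_d\,(w_d^{(n)}-\lambda)_+\ge(1-t_n)(\eta^{(n)}-\lambda B).
\end{aligned}\tag{3}
$$

(a) If $t$ is required to be binary, Eq. 3 has value $\mathrm{MILP}(B)$.

(b) $\mathrm{LP}_0(B)\le\mathrm{LP}(B)\le\mathrm{MILP}(B)\le\mathrm{Rob}(B)$.

(c) With $K=\min\{\alpha,D_\mathrm{in},D_\mathrm{out}\}$, we have

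$$
\mathrm{LP}(B)\ \ge\ \mathrm{MILP}(\beta B)\qquad\text{for}\qquad\beta=10+\ln\min\{\kappa,\ K(4+\ln K)\}.
$$

The program has the same variables as Eq. 1 and needs no further samples. Each output receives one extra constraint per distinct noise level in its smoothing distribution. If the base certificates are Monte Carlo estimates that hold jointly with some probability, then so does $\mathrm{LP}(B)$.

Part (c) holds for arbitrary weights, with a loss of at most $(1+o(1))\ln D_\mathrm{out}$. For Gaussian noise it can be combined with Proposition 3.2. If *any* sound certificate based on the $q_n$ guarantees $k$ robust predictions at radius $\epsilon$, then Eq. 3 guarantees $k$ robust predictions at radius $\epsilon/\sqrt\beta$. Here $\sqrt\beta=O\big(\sqrt{1+\ln(\sigma_{\max}/\sigma_{\min})}\big)$.

### 4.2 Comparison to the Existing Relaxation

Certifying each output separately has loss $\alpha$: if some allocation of total $B$ breaks an output, then every allocation of total $\alpha B$ does. In the worst case, $\mathrm{LP}_0$ does no better. This already happens when each output uses one noise level for its own coordinate and a higher one elsewhere (proof in Appendix C).

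**Proposition 4.2.** Let $D_\mathrm{in}=D_\mathrm{out}=|\mathbb T|=m\ge2$ and $\kappa>1$. Set $w_n^{(n)}=\eta^{(n)}=\kappa$ and $w_d^{(n)}=1$ for $d\ne n$, so that spread and anisotropy both equal $\kappa$. For $1\le B<\kappa$,

$$
\mathrm{LP}_0(B)\le\Big(1-\frac B\kappa\Big)m,\qquad \mathrm{LP}(B)\ge m-\frac{B(\kappa-1)}{\kappa-B}.
$$

In particular, $\mathrm{LP}_0$ does not have loss $\beta$ on these instances for any $\beta<\kappa$.

For example, take $\kappa=4$ and $B=3.9$. The existing relaxation certifies at most $2.5\%$ of the predictions. Ours certifies all but at most $117$, however large $m$ is.

### 4.3 Limits of Efficient Certification

Could a different efficient method avoid the logarithm? We relate this question to graph expansion. For a regular graph on a vertex set $V$, let $e(Y,Z)$ be the probability that $v\in Y$ and $u\in Z$, where $v$ is a uniform vertex and $u$ is a uniform neighbor of $v$.

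The *Small-Set Expansion Hypothesis* (Raghavendra & Steurer, 2010) states that for every $\zeta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish the following cases.

- **Yes:** some $S\subseteq V$ with $|S|=\delta|V|$ has $e(S,S)\ge(1-\zeta)\delta$.
- **No:** every $S\subseteq V$ with $|S|=\delta|V|$ has $e(S,S)\le\zeta\delta$.

Let $H_\kappa=1+\frac12+\dots+\frac1\kappa>\ln\kappa$. The following result is proved in Appendix D.

**Theorem 4.3.** Let $\kappa\ge2$ be an integer and $1\le\beta<H_\kappa$. Under the Small-Set Expansion Hypothesis, it is NP-hard to compute any certificate with loss $\beta$ on the instances of spread at most $\kappa$. Unconditionally, Eq. 3 does not have loss $\beta$ on these instances.

If the hypothesis holds and $\mathrm P\ne\mathrm{NP}$, the best loss achievable in polynomial time therefore lies between $\ln\kappa$ and $\ln\kappa+10$.

## 5 Exact Base Certificates for Binary Data

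Now let $\mathbb X=\{0,1\}$. The adversary flips at most $B\in\mathbb N$ bits, marked by $b\in\{0,1\}^{D_\mathrm{in}}$, and we restrict $b$ accordingly in Eq. 1. Proposition 3.2 has no analogue here, and the value of the MILP can itself be improved.

We allow any product noise. For output $n$, the noisy bit $d$ has law $P_{nd}$ if the adversary leaves $x_d$ alone and law $Q_{nd}$ otherwise. This includes the flipping and sparsity-aware distributions used by Schuchardt et al. (2023). Write $P_n$ and $Q_n^b$ for the resulting laws of the clean and perturbed samples, and define

$$
G_n(b)=\min\big\{\mathbb E_{Q_n^b}[h]\ :\ 0\le h\le1,\ \mathbb E_{P_n}[h]\ge q_n\big\},\qquad
\mathrm{OPT}_\tau(B)=\min_{\sum_d b_d\le B}\ \sum_{n\in\mathbb T}\mathrm I[G_n(b)>\tau].
$$

Then $\mathrm{OPT}_{1/2}$ is the best certificate that depends only on the $q_n$. It is sound because $h(z)=\Pr[g_n(z)=y_n]$ is feasible. To attain it, fix an optimal $b$ and a minimizer $h$ for each $G_n(b)$. Let $g_n(z)$ equal $y_n$ with probability $h(z)$ and one fixed other label otherwise.

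To express this certificate as a program, let $R_{nd}=Q_{nd}/P_{nd}$ on the support of $P_{nd}$. Let $\Lambda$ bound $|\ln R_{nd}|$ wherever $R_{nd}\neq0$. Choose a tolerance $\gamma>0$ and put $\Delta=\gamma/B$. Let $\hat R_{nd}$ be $R_{nd}$ rounded down to an integer power of $e^\Delta$, with $0$ left unchanged. Define a grid and a transition matrix by

$$
\mathbb S=\{0\}\cup\{e^{i\Delta}:i\in\mathbb Z,\ |i|\le B\lceil\Lambda/\Delta\rceil\},\qquad A_{nd}(s',s)=\Pr_{P_{nd}}[s\hat R_{nd}=s']\quad(s,s'\in\mathbb S).
$$

We introduce continuous variables $\mu_{nd},\nu_{nd},\xi_n\in\mathbb R_+^{\mathbb S}$, let $\mu_{n0}$ be the point mass at $1$, and impose for all $n$ and $d$

$$
\begin{gathered}
\nu_{nd}\le\mu_{n,d-1},\qquad \sum_s\nu_{nd}(s)=b_d,\qquad \mu_{nd}=\mu_{n,d-1}-\nu_{nd}+A_{nd}\nu_{nd},\\
\xi_n\le\mu_{nD_\mathrm{in}},\qquad \sum_s\xi_n(s)\ge q_n,\qquad \sum_s s\,\xi_n(s)\le\tfrac12+t_n.
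\end{gathered}\tag{4}
$$

The first line tracks the law of the rounded likelihood ratio as bits are flipped. The second selects the worst-case classifier. Both results below are proved in Appendix E.

**Theorem 5.1.** Minimize $\sum_{n\in\mathbb T}t_n$ over binary $b$ and $t$, subject to $\sum_d b_d\le B$ and Eq. 4. The optimal value lies between $\mathrm{OPT}_{e^\gamma/2}(B)$ and $\mathrm{OPT}_{1/2}(B)\le\mathrm{Rob}(B)$. If the constraints of Eq. 3 are added for any valid linear base certificates, the value remains at most $\mathrm{Rob}(B)$ and is at least $\mathrm{MILP}(B)$.

The program has the same integer variables as Eq. 1, and $O\big(D_\mathrm{in}D_\mathrm{out}B(1+B\Lambda/\gamma)\big)$ continuous variables and constraints. Its gain cannot be obtained by finding better linear base certificates.

**Theorem 5.2.** Let $q\in(1/2,1)$ and $2\le B\le D_\mathrm{in}$. There are sparsity-aware smoothing distributions for $D_\mathrm{out}=2^{D_\mathrm{in}}$ targeted outputs such that the following holds at $x=0$ with all $q_n=q$.

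(a) For sufficiently small $\gamma$, Theorem 5.1 certifies $(1-2^{1-B})D_\mathrm{out}$ predictions.

(b) For every choice of linear base certificates that are valid for all base classifiers with these probabilities, $\mathrm{MILP}(B)\le(2B^2/D_\mathrm{in})D_\mathrm{out}$.

With $D_\mathrm{in}=B^3$ and $B\to\infty$, the two certified fractions tend to $1$ and $0$.

## 6 Limitations

For continuous data, our certificate improves on the existing efficient certificate but does not exceed the exact MILP. For Gaussian noise, Proposition 3.2 rules this out without further information about the model.

We have not optimized the constant $10$, and part (c) of Theorem 4.1 says little when $\alpha$ is small. The lower bound for general algorithms is conditional. It is stated in terms of $\kappa$, and we do not claim that the dependence on $K$ is optimal.

For binary data, parts (a) and (b) carry over, with $b$ relaxed to $[0,1]^{D_\mathrm{in}}$ in the linear programs. The proof of part (c) does not, because it may place more than one unit of budget on a coordinate. In that setting Eq. 1 contains the densest $k$-subgraph problem. The program of Theorem 5.1 has polynomial size, but we do not claim that it can be solved in polynomial time.

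All our results are theoretical. We have not measured the gains on trained networks.

## 7 Conclusion

We strengthened the collective certificate of localized randomized smoothing for both continuous and binary data. For continuous data, shifted base certificates reduce the loss of the polynomial-time certificate from linear to logarithmic in the spread, and this is optimal up to an additive constant under the Small-Set Expansion Hypothesis. For binary data, exact base certificates can certify almost all predictions where linear ones certify almost none. Neither improvement requires changing the smoothed model or drawing more samples.

## A Proof of Proposition 3.2

Let $b$ be optimal in Eq. 1. Put $x'_d=x_d+\sqrt{b_d}$ and $v_n=b^Tw^{(n)}$. If $b$ breaks $n$, then $v_n\ge\eta^{(n)}>0$. In that case let $g_n(z)=y_n$ when

$$
\sum_d w_d^{(n)}\sqrt{b_d}\,(z_d-x_d)\le\sqrt{v_n\eta^{(n)}},
$$

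and let $g_n(z)$ be one fixed other label otherwise. The left-hand side has law $\mathcal N(0,v_n)$ at $x$ and law $\mathcal N(v_n,v_n)$ at $x'$. So $y_n$ has probability $\Phi(\sqrt{\eta^{(n)}})=q_n$ at $x$, and probability $\Phi(\sqrt{\eta^{(n)}}-\sqrt{v_n})\le1/2$ at $x'$.

Every other output returns $y_n$ with probability $q_n$, regardless of its input. Then $x'$ successfully attacks all broken outputs, so $\mathrm{Rob}(B)\le\mathrm{MILP}(B)$. The reverse inequality is the soundness of Eq. 1. ∎

## B Proof of Theorem 4.1

### B.1 Soundness and Dominance

The constraints of Eq. 3 with $\lambda=0$ are those of Eq. 1. Conversely, a feasible point of Eq. 1 satisfies all shifted constraints. For $t_n=1$ their right-hand side is zero, and for $t_n=0$ they are Eq. 2. This proves (a), and hence $\mathrm{LP}(B)\le\mathrm{MILP}(B)\le\mathrm{Rob}(B)$.

The constraint with $\lambda=\max_d w_d^{(n)}$ reads $0\ge(1-t_n)(\eta^{(n)}-B\max_d w_d^{(n)})$. It forces $t_n=1$ whenever $\mathrm{LP}_0$ fixes that value. Every feasible point of Eq. 3 is therefore feasible for $\mathrm{LP}_0$, which proves (b).

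### B.2 Rounding

Fix an optimal solution $(b,t)$ of Eq. 3 and put $s_n=1-t_n$. The function

$$
\lambda\mapsto\sum_d b_d(w_d^{(n)}-\lambda)_+-s_n(\eta^{(n)}-\lambda B)
$$

is nonnegative on $\mathbb W^{(n)}$, linear between consecutive points of $\mathbb W^{(n)}$, and nondecreasing after the largest one. It is thus nonnegative for all $\lambda\ge0$.

We now measure allocations in units of $B$ and put $a_{nd}=Bw_d^{(n)}/\eta^{(n)}$. Taking $\lambda=\theta\eta^{(n)}/B$ gives

$$
\sum_d b_d\le1,\qquad \sum_d b_d(a_{nd}-\theta)_+\ge s_n(1-\theta)\quad\text{for all }\theta\ge0. \tag{5}
$$

An allocation $v$ breaks $n$ if $\sum_d a_{nd}v_d\ge1$. To prove (c), we have to find an allocation of total at most $\beta$ that breaks at least $\sum_n s_n$ outputs. We need two lemmas. The first is the argument of Ageev & Sviridenko (2004).

**Lemma B.1.** Consider finitely many items $i$, each with a cost $c_i\in(0,c_{\max}]$, a mass $\mu_i\ge0$ and a set of outputs that it covers. Let $m_n$ be the total mass of the items covering $n$. Some set of items of cost at most $\sum_i c_i\mu_i+c_{\max}$ covers at least $\sum_n(1-e^{-m_n})$ outputs.

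*Proof.* Let $\pi_i=\min(\mu_i,1)$ and

$$
F(\pi)=\sum_n\Big(1-\prod_{i\text{ covers }n}(1-\pi_i)\Big).
$$

Since $1-\pi_i\le e^{-\mu_i}$, we have $F(\pi)\ge\sum_n(1-e^{-m_n})$.

Suppose $\pi_i$ and $\pi_j$ are both fractional. Replacing them by $\pi_i+u/c_i$ and $\pi_j-u/c_j$ preserves $\sum_l c_l\pi_l$. Because $F$ is multilinear with $\partial_i\partial_jF\le0$, it is convex in $u$. We can therefore move $u$ to an endpoint of its feasible interval without decreasing $F$, and this makes $\pi_i$ or $\pi_j$ integral. Repeat until at most one coordinate is fractional, and round that coordinate up. This adds at most $c_{\max}$ to the cost and does not decrease $F$. ∎

**Lemma B.2.** Let $C\ge4$, $\theta=2/C$ and $N\subseteq\mathbb T$. Suppose that, for each $d$, the values $a_{nd}\ge\theta$ with $n\in N$ lie within a factor $e^{C-3}/3$ of one another. Then some allocation of total at most $C+5$ breaks at least $\sum_{n\in N}s_n$ outputs of $N$.

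*Proof.* **Step 1: a multiple of the fractional solution.** We begin with the allocation $3b$. By Eq. 5 with shift $0$, it contributes at least $3s_n$ to output $n$, so it breaks every $n$ with $s_n\ge1/3$. Let $N'$ be the set of $n\in N$ with $s_n<1/3$, and put $h_n=1-2s_n\in(1/3,1]$. An output $n\in N'$ is broken as soon as we add an amount $c$ with $a_{nd}c\ge h_n$ to some coordinate $d$.

**Step 2: items.** Put $\omega=1/(1-\theta)=C/(C-2)\le2$. For each $d$, let $c_1<\dots<c_k$ be the distinct values $h_n/a_{nd}$ with $n\in N'$ and $a_{nd}\ge\theta$. If there are none, skip $d$. Create items $(d,c_i)$ with cost $c_i$ and mass

$$
\omega b_d\Big(\frac1{c_i}-\frac1{c_{i+1}}\Big),\qquad\text{where }\frac1{c_{k+1}}:=0.
$$

Choosing $(d,c_i)$ means adding $c_i$ to coordinate $d$. The item covers $n\in N'$ if $a_{nd}c_i\ge h_n$. The items at $d$ of cost at least $c_i$ have total mass $\omega b_d/c_i$. We record three facts.

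(i) By Eq. 5, the total mass $\tau_n$ of the items covering $n$ satisfies

$$
\tau_n\ \ge\sum_{d:\,a_{nd}\ge\theta}\frac{\omega b_da_{nd}}{h_n}\ \ge\ \frac{\omega(1-\theta)s_n}{h_n}=\frac{s_n}{1-2s_n}.
$$

(ii) The sum of cost times mass over all items is at most $C$. Indeed, the assumption and $h_n\in(1/3,1]$ give $c_k/c_1\le e^{C-3}$. Using $1-z\le\ln(1/z)$, coordinate $d$ contributes

$$
\omega b_d\Big(1+\sum_{i<k}\Big(1-\frac{c_i}{c_{i+1}}\Big)\Big)\le\omega b_d\Big(1+\ln\frac{c_k}{c_1}\Big)\le\omega b_d(C-2)=Cb_d.
$$

(iii) Every cost is at most $1/\theta=C/2$. Call an item *large* if its cost is at least $2$, and *small* otherwise. The large items have total mass at most $\sum_d\omega b_d/2\le1$.

**Step 3: choosing items.** Applying Lemma B.1 to all items could overshoot the cost $C$ by $C/2$. To avoid this, we first draw at most one large item, each with probability equal to its mass. This is possible by (iii). Let $X\le C/2$ be its cost, with $X=0$ if none is drawn, and set

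$$
\rho=\frac{C-X}{C-\mathbb E[X]}.
$$

Then $0\le\rho\le2$ and $\mathbb E[\rho]=1$. Multiply the masses of all small items by $\rho$. By (ii), their sum of cost times mass is now at most $\rho(C-\mathbb E[X])=C-X$. Apply Lemma B.1 to the small items and to the outputs of $N'$ that the drawn item does not cover. For every outcome of the draw, the complete allocation has total at most $3+X+(C-X)+2=C+5$.

**Step 4: counting broken outputs.** Let $\chi_n$ indicate that the drawn item covers $n$, and put $\ell_n=\mathbb E[\chi_n]$. Then $m_n=\tau_n-\ell_n$ is the original mass of the small items covering $n$. The number of covered outputs is at least

$$
\sum_{n\in N'}\Big(\chi_n+(1-\chi_n)(1-e^{-\rho m_n})\Big).
$$

Concavity in $\rho\in[0,2]$ gives $1-e^{-\rho m_n}\ge\frac\rho2(1-e^{-2m_n})$. Moreover, $\mathbb E[(1-\chi_n)\rho]\ge1-2\ell_n$. The expectation of the $n$-th term is therefore at least

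$$
\ell_n+\frac{(1-2\ell_n)(1-e^{-2m_n})}2=\frac{1-(1-2\ell_n)e^{-2m_n}}2\ \ge\ \frac{1-e^{-2\tau_n}}2\ \ge\ \frac{\tau_n}{1+2\tau_n}\ \ge\ s_n.
$$

The three inequalities use $1-z\le e^{-z}$, then $e^{-z}\le1/(1+z)$, then (i). Hence some outcome of the draw covers at least $\sum_{n\in N'}s_n$ outputs of $N'$. All outputs in $N\setminus N'$ were broken in Step 1, and $s_n\le1$, so the lemma follows. ∎

### B.3 Choice of Parameters

**The bound in terms of $\kappa$.** Apply Lemma B.2 with $N=\mathbb T$ and $C=3+\ln(3\kappa)>4$. The total is at most $8+\ln3+\ln\kappa<10+\ln\kappa$.

**The bound in terms of $K$.** There is an allocation of total at most $1$ that breaks every $n$ with $\max_d a_{nd}\ge K$:

- If $K=\alpha$, these outputs have $a_{nd}\ge1$ for all $d$, so any allocation of total $1$ works.
- If $K=D_\mathrm{in}$, take the uniform allocation.
- If $K=D_\mathrm{out}$, add $1/D_\mathrm{out}$ to a coordinate maximizing $a_{nd}$ for each such $n$.

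Let $N$ be the set of outputs with $\max_d a_{nd}<K$. Put $u=4+\ln K$ and $C=u+\ln u\le1.5u$. The values in the assumption of Lemma B.2 lie in $[2/C,K]$, so their ratio is at most

$$
\frac{KC}2\le\frac{3Ku}4\le\frac{eKu}3=\frac{e^{C-3}}3.
$$

The lemma thus applies. The sum of the two allocations has total at most $C+6=10+\ln(K(4+\ln K))$.

In both cases at least $\sum_{n\in\mathbb T}s_n$ outputs are broken. Hence $\mathrm{MILP}(\beta B)\le|\mathbb T|-\sum_ns_n=\mathrm{LP}(B)$. ∎

## C Proof of Proposition 4.2

Since $B\ge1$, the relaxation $\mathrm{LP}_0$ fixes no variable. Every allocation of total $B$ has $b^Tw^{(n)}\ge B$, so $t_n=1-B/\kappa$ is feasible for all $n$. This gives the first bound.

In Eq. 3, the constraint with $\lambda=1$ reads $(\kappa-1)b_n\ge(1-t_n)(\kappa-B)$. Summing over $n$ gives the second bound.

For $1\le\beta<\kappa$ and sufficiently large $m$, the two bounds yield $\mathrm{LP}_0(1)<\mathrm{LP}(\beta)\le\mathrm{MILP}(\beta)$. ∎

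## D Proof of Theorem 4.3

**Constants.** Choose $\gamma\in(0,1)$ with $\beta<(1-\gamma)H_\kappa$, and put $A=\beta/\gamma$. Next choose a small $\tau>0$ and put $M=A(1+1/\tau)$. Finally choose a small rational $\zeta>0$. In this order, the choices can be made so that

$$
\frac\beta{(1-\gamma)H_\kappa}+\kappa^2\big(\tau A+2M^2\zeta\big)<1-\kappa\zeta. \tag{6}
$$

Let $\delta$ be the constant that the hypothesis provides for $\zeta$. Given a regular graph, set $B=\delta|V|$. We may assume that $B$ is an integer and at least $2$.

**The instance.** The input coordinates are the vertices. A uniformly random output is generated as follows:

1. Pick $r\in\{1,\dots,\kappa\}$ with probability $1/(rH_\kappa)$.
2. Pick a uniform vertex $v$ and independent uniform neighbors $u_1,\dots,u_r$ of $v$.
3. Let $w_d$ be the number of indices $i$ with $u_i=d$, and let $\eta=r$.

To realize this distribution, list all tuples $(v,u_1,\dots,u_\kappa)$. For each tuple and each $r$, include $\kappa!/r$ copies of the output defined by the first $r$ neighbors. The instance has polynomial size, and we target all its outputs. Every nonzero $w_d/\eta$ lies in $[1/\kappa,1]$, so the spread is at most $\kappa$. An allocation $b$ breaks an output exactly when $\sum_{i\le r}b_{u_i}\ge r$.

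**Yes case.** The indicator vector of $S$ has total $B$. It breaks every output whose $u_i$ all lie in $S$. By a union bound, these outputs form a fraction of at least

$$
\Pr[v\in S]-\kappa\,e(S,V\setminus S)\ge\delta(1-\kappa\zeta).
$$

**No case.** Let $b$ have total at most $\beta B$, so that its mean over the vertices is at most $\beta\delta$. The set $Z=\{u:b_u\ge\gamma\}$ has at most $A\delta|V|$ elements. A broken output satisfies one of two conditions:

- (I) $b_{u_i}\ge(1-\gamma)r$ for some $i$;
- (II) $u_i,u_j\in Z$ for two distinct indices $i,j$.

Indeed, if (II) fails, then all terms $b_{u_i}$ other than a largest one are below $\gamma$, and (I) follows.

By regularity, each $u_i$ is a uniform vertex. Hence

$$
\Pr[\mathrm{(I)}]\le\sum_{r=1}^\kappa\frac1{rH_\kappa}\cdot r\cdot\Pr_u\Big[\frac{b_u}{1-\gamma}\ge r\Big]\le\frac{\mathbb E_u[b_u]}{(1-\gamma)H_\kappa}\le\frac{\beta\delta}{(1-\gamma)H_\kappa}.
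$$

For (II), let $h(v)$ be the fraction of the neighbors of $v$ that lie in $Z$, and put $Y=\{v:h(v)\ge\tau\}$. We have $\mathbb E[h]=|Z|/|V|\le A\delta$. By Markov's inequality, $W=Y\cup Z$ has at most $MB$ elements.

We claim that $e(W,W)\le2M^2\zeta\delta$. If $|W|\le B$, this follows by enlarging $W$ to a set of size $B$. Otherwise, let $S$ be a uniformly random subset of $W$ of size $B$. It contains any given pair of vertices of $W$ with probability at least $B(B-1)/|W|^2\ge1/(2M^2)$. Thus $e(W,W)/(2M^2)\le\mathbb E[e(S,S)]\le\zeta\delta$, as claimed. It follows that

$$
\Pr[\mathrm{(II)}]\le\kappa^2\,\mathbb E[h^2]\le\kappa^2\big(\tau\,\mathbb E[h]+e(Y,Z)\big)\le\kappa^2\big(\tau A+2M^2\zeta\big)\delta.
$$

By Eq. 6, $b$ breaks a fraction of the outputs that is strictly smaller than $\delta(1-\kappa\zeta)$.

**Hardness.** Put $T=(1-\delta(1-\kappa\zeta))D_\mathrm{out}$, and let $\Gamma$ have loss $\beta$. In the Yes case, $\Gamma(B)\le\mathrm{MILP}(B)\le T$. In the No case, $\Gamma(B)\ge\mathrm{MILP}(\beta B)>T$. So $\Gamma$ distinguishes the two cases.

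**The unconditional statement.** Apply the construction to a complete graph, with $\delta=\zeta$ and with $B=\delta|V|$ an integer of size at least $\kappa$. Every set of size $B$ has $e(S,S)\le\delta^2=\zeta\delta$. The No case therefore gives $\mathrm{MILP}(\beta B)>(1-\delta)D_\mathrm{out}$.

On the other hand, $b_d=\delta$ and $t_n=1-\delta$ are feasible in Eq. 3. Each output has at most $\kappa\le B$ nonzero weights, which sum to $\eta$, so $\sum_d\delta(w_d-\lambda)_+\ge\delta(\eta-\lambda B)$. Hence $\mathrm{LP}(B)\le(1-\delta)D_\mathrm{out}<\mathrm{MILP}(\beta B)$. ∎

## E Proofs for Binary Data

### E.1 Proof of Theorem 5.1

Fix an output $n$ and a binary $b$ with $\sum_d b_d\le B$. On the support of $P_n$, let

$$
L=\prod_{d:\,b_d=1}R_{nd},\qquad \hat L=\prod_{d:\,b_d=1}\hat R_{nd}.
$$

A minimizer in the definition of $G_n(b)$ may be taken to vanish outside that support. Therefore

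$$
G_n(b)=\min\big\{\mathbb E_{P_n}[Lh]\ :\ 0\le h\le1,\ \mathbb E_{P_n}[h]\ge q_n\big\}. \tag{7}
$$

Define $\hat G_n(b)$ in the same way with $\hat L$ in place of $L$. At most $B$ factors are rounded, so $e^{-\gamma}L\le\hat L\le L$. It follows that $e^{-\gamma}G_n(b)\le\hat G_n(b)\le G_n(b)\le1$.

By induction on $d$, the first line of Eq. 4 holds exactly when $\mu_{nd}$ is the law under $P_n$ of the factors of $\hat L$ up to index $d$, multiplied together. Indeed, $b_d=0$ forces $\nu_{nd}=0$, and $b_d=1$ forces $\nu_{nd}=\mu_{n,d-1}$ because $\mu_{n,d-1}$ has total mass $1$. No mass leaves $\mathbb S$, since there are at most $B$ factors.

The vectors with $0\le\xi_n\le\mu_{nD_\mathrm{in}}$ are exactly those of the form $\xi_n(s)=\mathbb E_{P_n}[h\,\mathrm I[\hat L=s]]$ with $0\le h\le1$. The smallest feasible value of $\sum_s s\,\xi_n(s)$ is thus $\hat G_n(b)$. So $t_n=1$ is always feasible, and $t_n=0$ is feasible if and only if $\hat G_n(b)\le1/2$. This condition follows from $G_n(b)\le1/2$ and implies $G_n(b)\le e^\gamma/2$. Minimizing over $b$ gives both bounds on the optimal value.

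Adding the constraints of Eq. 3 makes the value at least $\mathrm{MILP}(B)$, since they include those of Eq. 1. For soundness, let $b$ describe an optimal attack. Every prediction it changes has $G_n(b)\le1/2$ and is broken by $b$. Setting $t_n=0$ for exactly these predictions is therefore feasible in the combined program. ∎

### E.2 Proof of Theorem 5.2

Sparsity-aware noise turns a $0$ into a $1$ with probability $\theta^+$ and a $1$ into a $0$ with probability $\theta^-$. Define $a,c\in(0,1)$ by $a^B=1/(2q)$ and $c^B=2(1-q)$. Take one output for each red-blue coloring of the input bits. It smooths red bits with $(\theta^+,\theta^-)=(0,a)$ and blue bits with $(\theta^+,\theta^-)=(c,0)$.

**Part (a).** Suppose $b$ flips $i$ red and $j$ blue bits, with $i+j\le B$. Under the clean distribution, $L=a^ic^{-j}$ with probability $c^j$, and $L=0$ otherwise. Since $1-c^j\le2q-1<q$, Eq. 7 has the value

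$$
G(i,j)=a^ic^{-j}\big(q-(1-c^j)\big)=a^i\big(1-(1-q)c^{-j}\big).
$$

The function $j\mapsto\ln G(B-j,j)$ is strictly concave on $[0,B]$ and equals $\ln\frac12$ at both endpoints. Also, $G(i,j)$ is strictly decreasing in $i$. Hence $G(i,j)>1/2$ except at $(B,0)$ and $(0,B)$, where it equals $1/2$.

An output is thus uncertified exactly when $b$ consists of $B$ bits of the same color. For any fixed set of $B$ bits, this holds for a fraction $2^{1-B}$ of the colorings. So $\mathrm{OPT}_{1/2}(B)=(1-2^{1-B})D_\mathrm{out}$. As $G$ takes finitely many values, $\mathrm{OPT}_{e^\gamma/2}(B)=\mathrm{OPT}_{1/2}(B)$ for small $\gamma$, and Theorem 5.1 gives (a).

**Part (b).** Fix $n$. Every monochromatic set of $B$ bits is a successful attack on some base classifier with clean probability $q$. A linear base certificate that is valid for all such classifiers must give this set total weight at least $\eta^{(n)}$.

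Call bit $d$ *light* for $n$ if $w_d^{(n)}<\eta^{(n)}/B$. Each color then contains at most $B-1$ light bits. A uniformly random set of $B$ bits contains a light bit with probability at most $2B(B-1)/D_\mathrm{in}$, and otherwise it breaks $n$. Averaging over the outputs, some set of $B$ bits leaves at most $(2B^2/D_\mathrm{in})D_\mathrm{out}$ of them unbroken. ∎
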